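# When Can Every Regression Be Causal? Conditional Exogeneity in Smooth Settable Systems with Mutual Causality

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which distributions can be generated by a settable system in which causality may be mutual and conditional exogeneity holds in every partition. We consider finitely many variables with a positive, suitably smooth density, and joint responses that are locally Lipschitz with locally integrable marginal effects. The unobservables of a block include those of its sub-blocks and may have any dimension. We show that such a system exists if and only if no conditional copula depends on the values of its conditioning variables. Monotonicity, separability, and uniqueness of equilibrium are not assumed. In such systems, univariate quantile regressions identify average marginal effects conditional on all the responses. For three variables, under domination conditions, variation in a conditional rank correlation bounds the amount of confounding from below. We also show that the characterization fails if responses may jump, and that a sign condition ensuring unique equilibrium adds testable inequalities.

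JEL Classification Numbers: C14, C30, C31.

## 1 Introduction

Since Haavelmo (1943), economists have understood that when two variables determine each other, the regression of either on the other generally fails to measure a causal effect. There are exceptions. In the Gaussian conditional autoregression of Besag (1974), the disturbances are correlated in just such a way that each is independent of the right-hand side variables in its own equation. The regressions in all directions can then be structural at once.

The settable systems of White and Chalak (2006) (WC) provide a natural framework for studying these exceptions. WC attach joint response functions to each partition of the variables into blocks, describing how a block responds when the variables outside it are set. They identify causal effects through conditional exogeneity: given covariates, the causes of interest are independent of the unobservables driving the response. Their identification results concern a single recursive partition, and they leave mutual causality for later work.

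Our goal is to answer a question that arises on putting these two ideas together. *For which distributions of the observables can conditional exogeneity hold in every partition?* Along one recursive ordering, conditional exogeneity by itself restricts nothing, as the transformation of Rosenblatt (1952) always supplies suitable unobservables. Since WC allow nonseparable responses and infinitely many unobservables, one might expect the same in general.

For smooth systems this expectation is wrong. Suppose that the observables have a positive, suitably smooth density, that responses are locally Lipschitz with locally integrable marginal effects, and that the unobservables of a block include those of its sub-blocks. We prove that conditional exogeneity can hold in every partition exactly when the copula of each block, given the remaining variables, does not depend on their values. Thus, if two responses are each exogenous for the other, a common exogenous cause may change their marginal distributions, but it cannot change their rank correlation.

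Relative to the literature on nonseparable models, this gives a testable implication of exogeneity with no restriction on the dimension of heterogeneity. It also gives a new identification result. Hoderlein and Mammen (2007) show that quantile derivatives are average marginal effects conditional on a scalar response. For a vector response, Kasy (2022) shows that exogeneity of the cause determines only the divergence of the corresponding flow. We show that exogeneity for the sub-blocks determines the flow completely.

Relative to the copula literature, our result gives a causal characterization of a strong form of the "simplifying assumption" (Hobæk Haff, Aas, and Frigessi, 2010; Stöber, Joe, and Czado, 2013), which is ordinarily adopted for tractability.

Section 2 specifies the data generating process. Section 3 contains the identification results and the characterization. Section 4 examines what happens when exogeneity fails, when responses jump, and when equilibrium is unique. Section 5 discusses related work, and Section 6 concludes. All proofs appear in the Mathematical Appendix.

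## 2 A Data Generating Process with Mutual Causality

### 2.1 Observables and Conditional Copulas

Let $N=\{1,\dots,n\}$, $n\ge2$, index the observed variables $Y=(Y_1,\dots,Y_n)$. A *block* is a non-empty set $B\subseteq N$. We write $Y_B$ for the variables in $B$ and $Y_{(B)}$ for the others, and we denote a value of $Y_{(B)}$ by $z$. When $B=N$, this argument is absent. Covariates not caused by these variables are left implicit: every probability may be read as conditional on a given covariate value.

**Assumption A.1** $Y$ has a continuous, strictly positive density $f$ on $\mathbb R^n$, and every marginal density obtained by integrating $f$ is finite and continuous. For each block $B$ and $j\in B$, the function
$$F^B_j(y_j\mid z)\equiv P(Y_j\le y_j\mid Y_{(B)}=z),$$
computed from $f$, is continuously differentiable in $(y_j,z)$. ■

Write $f_{(B)}$ for the density of $Y_{(B)}$, and $f^B(\cdot\mid z)$ and $f^B_j(\cdot\mid z)$ for the conditional densities of $Y_B$ and $Y_j$. By the implicit function theorem, the conditional quantile $q^B_j(v\mid z)$ is continuously differentiable in $(v,z)$ for $0<v<1$.

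The *conditional copula* $C^B(\cdot\mid z)$ is the distribution of the ranks $(F^B_j(Y_j\mid z))_{j\in B}$ given $Y_{(B)}=z$. We call $C^B$ *constant* if it does not depend on $z$. This is automatic when $B$ is a singleton or $B=N$.

### 2.2 Joint Responses and Their Unobservables

We next specify joint responses for several partitions at once.

**Definition 2.1** Let $\mathcal B$ be a family of blocks. A *response structure for $Y$ on $\mathcal B$* assigns to each $B\in\mathcal B$ an unobservable $U_B$, taking values in a standard Borel space such as $\mathbb R^\infty$, and a measurable joint response function $r^B$, such that

(a) $Y_B=r^B(Y_{(B)},U_B)$ almost surely;

(b) $U_A$ is a measurable function of $U_B$ whenever $A\subseteq B$ and $A,B\in\mathcal B$.

The structure is *continuous* if each $r^B(\cdot,u)$ is continuous. It is *smooth* if each $r^B(\cdot,u)$ is locally Lipschitz and, for all $k\notin B$ and all compact $K\subset\mathbb R^n$,
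$$E\big(\,|(\partial r^B/\partial z_k)(Y_{(B)},U_B)|\;1[Y\in K]\,\big)<\infty ,$$
where a derivative that does not exist is taken to be zero. ■

For a partition with blocks in $\mathcal B$, the functions $r^B$ are the joint response functions of WC's definition 2.2, with the unobservables as fundamental settings. Condition (a) says that setting the outside variables to their observed values reproduces the observed response.

Condition (b) says that the unobservables relevant to a group include those relevant to its members. Write $U_j$ and $r^j$ when $B=\{j\}$. If the elementary equations of a block have a unique solution, one may take $U_B=(U_j)_{j\in B}$. Otherwise $U_B$ also contains whatever selects the equilibrium.

Smoothness permits kinks. Its integrability requirement ensures that average marginal effects exist, as does WC's assumption A.3.

**Definition 2.2** *Conditional exogeneity holds for $B$* if $U_B\perp Y_{(B)}$. ■

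This is WC's assumption A.2, with $Y_{(B)}$ as the causes of interest. Unlike WC, we permit the responding variables to cause these in turn.

### 2.3 Examples

First, let a firm choose inputs $y$ to maximize $U'y-y'\Lambda y/2$, where $\Lambda$ is positive definite and $U\sim N(0,\Lambda)$. With the inputs outside $B$ fixed at $z$, it chooses $\Lambda_{BB}^{-1}(U_B-\Lambda_{B(B)}z)$. The observed choice is $Y=\Lambda^{-1}U$, so $\mathrm{cov}(U,Y)$ is the identity matrix. Conditional exogeneity therefore holds for every block.

Next, let firm $j$ choose its quality $Y_j$ to attain a target logit market share $U_j=e^{Y_j}/(1+\sum_ie^{Y_i})$. Inverting as in Berry (1994) gives
$$r^B_j(z,U_B)=\log U_j-\log\Big(1-\sum_{i\in B}U_i\Big)+\log\Big(1+\sum_{k\notin B}e^{z_k}\Big).$$
Suppose $U_j=G_j/(G_0+\dots+G_n)$ for independent gamma variables with a common scale. Then $e^{Y_k}=G_k/G_0$. For $k\notin B$ these ratios are jointly independent of $(G_B,\,G_0+\sum_{k\notin B}G_k)$, which determines $U_B$. Again conditional exogeneity holds for every block.

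In both examples an agent's conditional rank is unchanged by interventions. This is not necessary. Let $\varepsilon_1,\varepsilon_2,U_2,U_3$ be independent standard normal variables, put $U_1=(\varepsilon_1,\varepsilon_2)$, and let
$$Y_1=\varepsilon_1\cos Y_3+\varepsilon_2\sin Y_3,\qquad Y_2=U_2,\qquad Y_3=U_3 .$$
Conditional exogeneity holds for every block, yet interventions to the third variable reshuffle the ranks of the first.

## 3 Structural Identification in Every Partition

### 3.1 Effects of Interventions

Let $R^B(z)\equiv r^B(z,U_B)$ denote the counterfactual joint response to the setting $z$. We begin with the elementary consequences of conditional exogeneity.

**Proposition 3.1** Suppose A.1 holds, the response structure is continuous, and conditional exogeneity holds for $B\in\mathcal B$.

(i) For every $z$, $R^B(z)$ has density $f^B(\cdot\mid z)$.

(ii) If $A\in\mathcal B$ and $A\subsetneq B$, then almost surely, for all $z$,
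$$R^B_A(z)=r^A\big((z,R^B_{B\setminus A}(z)),U_A\big).$$

(iii) If conditional exogeneity also holds for this $A$, then $U_A\perp R^B_{B\setminus A}(z)$ for every $z$. ■

Part (i) is structural identification in the sense of WC: each aspect of the counterfactual distribution equals the same aspect of the conditional distribution. Part (ii) says that the responses in finer and coarser partitions agree, a property that White and Chalak (2009) call compatibility.

### 3.2 Average Marginal Effects and Conditional Copulas

For $j\in B$ and $k\notin B$, define the observable quantile derivative
$$\xi^B_{jk}(y)\equiv\frac{\partial q^B_j}{\partial z_k}\Big(F^B_j(y_j\mid y_{(B)})\,\Big|\,y_{(B)}\Big).$$
Our central result involves only one block and the sub-blocks obtained by deleting one variable.

**Theorem 3.2** Suppose A.1 holds, and let $B\ne N$ be a block. Suppose a smooth response structure is given on a family containing $B$ and each non-empty $B\setminus\{j\}$, $j\in B$, and that conditional exogeneity holds for these blocks. Then

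(i) for $j\in B$ and $k\notin B$,
$$E\big((\partial r^B_j/\partial z_k)(Y_{(B)},U_B)\mid Y\big)=\xi^B_{jk}(Y)\quad\text{almost surely;}$$

(ii) $C^B$ is constant. ■

The conditional expectation in (i) is well defined, as the derivative is integrable on each event $[Y\in K]$ with $K$ compact. It conditions on all of $Y$, whereas $\xi^B_{jk}$ involves only $Y_j$ and $Y_{(B)}$. Given these, the other responses in the block carry no information about the mean effect on $Y_j$. For a singleton block, (i) is the result of Hoderlein and Mammen (2007).

To see the idea of the proof, take $B=\{1,2\}$ and consider the agents who share a value of $U_1$. At each $z$, they all lie on the same reaction curve. Along that curve the rank of the second response is uniform, whatever the value of $z$. In one dimension, a distribution that stays uniform admits no net flow. Individual ranks may move, but their mean velocity is zero at each point of each curve. The same holds for the first rank, using $U_2$. As both components of the mean velocity vanish, the joint distribution of the ranks cannot change.

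### 3.3 A Necessary and Sufficient Condition

Constancy of the copulas is the only restriction. Call $\mathcal B$ *hereditary* if it contains every non-empty subset of each of its members.

**Theorem 3.3** Suppose A.1 holds and $\mathcal B$ is hereditary. The following are equivalent:

(i) The distribution of $Y$ is generated by a smooth response structure on $\mathcal B$ in which conditional exogeneity holds for every $B\in\mathcal B$.

(ii) $C^B$ is constant for every $B\in\mathcal B$.

When (ii) holds, one such structure is
$$U_B=\big(F^B_j(Y_j\mid Y_{(B)})\big)_{j\in B},\qquad r^B_j(z,u)=q^B_j(u_j\mid z).\qquad■\tag{1}$$

Taking $\mathcal B$ to contain all blocks answers the question of Section 1. One may also take the blocks of all partitions that refine a given one. For example, $\mathcal B=\{\{1\},\{2\},\{1,2\}\}$ describes two mutually causal responses with common exogenous causes.

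The structure (1) has one scalar unobservable per response and is monotone in it. Thus, within the smooth class, infinite dimensional heterogeneity generates no distribution that monotone scalar heterogeneity cannot. The elementary equations of (1) may have several solutions, in which case $U_B$ selects one.

The theorem also links average effects across partitions.

**Corollary 3.4** Suppose A.1 holds and $\mathcal B$ is hereditary. In every structure satisfying Theorem 3.3(i), the average marginal effects given $Y=y$ are the functions $\xi^B_{jk}(y)$. For $j\in B\in\mathcal B$ and $k\notin B$, they satisfy
$$\xi^B_{jk}(y)=\xi^{\{j\}}_{jk}(y)+\sum_{i\in B\setminus\{j\}}\xi^{\{j\}}_{ji}(y)\,\xi^B_{ik}(y).\qquad■$$

For a single agent with differentiable responses, this is the chain rule relating long run to short run effects. Ordinarily it does not survive averaging, because the mean of a product of heterogeneous effects differs from the product of their means. Here the averages obey it exactly.

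## 4 Weaker and Stronger Conditions

### 4.1 An Observable Lower Bound for Discrepancy Scores

WC (theorem 4.7) measure departures from conditional exogeneity by *marginal discrepancy scores*, the derivatives of the log conditional density of the unobservables with respect to the causes. These scores cannot be observed. We now show that the data can nevertheless force them to be large.

Take $n=3$ and $B=\{1,2\}$, and fix a value $z_0$ of $Y_3$. Let $V_j(z)\equiv F^B_j(R^B_j(z)\mid z)$ be the counterfactual ranks.

**Assumption B.1** (a) A continuous response structure is given on $\{\{1\},\{2\},B\}$, and conditional exogeneity holds for $B$. Each $r^B(\cdot,u)$ is continuously differentiable, and $|V_1'(z)|$ and $|V_2'(z)|$ are bounded on a neighborhood of $z_0$ by an integrable random variable.

(b) For $\{i,j\}=\{1,2\}$, $U_j$ has a strictly positive conditional density $g_j(u\mid y_i,z)$ given $(Y_i,Y_3)$ with respect to a $\sigma$-finite measure $\nu_j$, and $g_j$ is continuously differentiable in $(y_i,z)$. With
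$$\gamma_j(u\mid v,z)\equiv g_j(u\mid q^B_i(v\mid z),z),$$
$|\partial\gamma_j/\partial z|$ is bounded on a neighborhood of $z_0$ by a function of $(u,v)$ integrable with respect to $d\nu_j\,dv$. ■

Define
$$s_j\equiv\frac{\partial\log\gamma_j}{\partial z}=\frac{\partial\log g_j}{\partial z}+\frac{\partial q^B_i}{\partial z}\,\frac{\partial\log g_j}{\partial y_i},\qquad \sigma_j^2(z)\equiv\int_0^1\!\!\int s_j^2\,\gamma_j\,d\nu_j\,dv .$$
Thus $s_j$ is the marginal discrepancy score of equation $j$ in the direction that moves $z$ while preserving the rank of $Y_i$. Let $\rho(z)$ be Spearman's rank correlation between $Y_1$ and $Y_2$ given $Y_3=z$.

**Theorem 4.1** Suppose A.1 and B.1 hold. Then $\rho$ is differentiable at $z_0$, and
$$\sigma_1(z_0)+\sigma_2(z_0)\ \ge\ |\rho'(z_0)|/\sqrt3 .\qquad■$$

WC's near identification results show that small scores imply small distortions. Theorem 4.1 provides a check on that premise. Where a randomized cause changes the rank correlation rapidly, the scores of the two equations cannot both be small.

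### 4.2 Responses with Jumps

Smoothness cannot simply be dropped from Theorem 3.3. In part (i) below, settings range over the finite sets in which the variables take their values. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Proposition 4.2** Each of the following distributions is generated by a response structure on all blocks that satisfies conditional exogeneity for every block, together with the compatibility property of Proposition 3.1(ii):

(i) any strictly positive distribution on a product of finite sets;

(ii) for $0<\theta<1$, the distribution on $\mathbb R^3$ with density
$$f(y)=\Big(1+\theta\prod_{j=1}^3(2\Phi(y_j)-1)\Big)\prod_{j=1}^3\phi(y_j).\qquad■$$

The density in (ii) satisfies A.1, but $C^{\{1,2\}}(\cdot\mid z)$ has density $1+\theta(2\Phi(z)-1)(2v_1-1)(2v_2-1)$, which varies with $z$. No smooth structure can therefore do what the step-function responses constructed in the proof do.

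The construction for (i) is the random utility form of Luce's (1959) choice model. It is closely related to van Fraassen's (1976) models equating probabilities of conditionals with conditional probabilities, and to the Gumbel-max causal models of Oberst and Sontag (2019). We include it mainly as a step toward (ii).

### 4.3 Unique Equilibrium

When $n=2$, condition (ii) of Theorem 3.3 is vacuous. Restrictions reappear under the following sign condition, a version of the $P$-function property of Moré and Rheinboldt (1973).

**Assumption B.2** For each $B\in\mathcal B$ and each $z$, almost surely the following holds. For every $y=(y_B,z)$ with $y_B\neq R^B(z)$, there is a $j\in B$ such that
$$\big(y_j-r^j(y_{(j)},U_j)\big)\big(y_j-R^B_j(z)\big)>0.\qquad■$$

That is, away from equilibrium, the elementary response of some variable points toward its equilibrium value. This implies uniqueness. It holds when the responses maximize a differentiable, strictly concave objective, as the gradient then has positive inner product with $R^B(z)-y_B$. It also holds when $R^B(z)$ is the fixed point of elementary responses forming a contraction in the maximum norm: take $j$ maximizing $|y_j-R^B_j(z)|$.

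Put $Q_\emptyset\equiv1$ and
$$Q_A(y)\equiv P\big(r^j(y_{(j)},U_j)\le y_j\ \text{ for all } j\in A\big).$$
For $|A|\ge2$, this is a joint probability for responses to different interventions.

**Theorem 4.3** Suppose A.1 and B.2 hold for a continuous response structure on a hereditary family $\mathcal B$, with conditional exogeneity for every block in $\mathcal B$. Then for all $B\in\mathcal B$ and all $y$,
$$\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,Q_A(y)\,P\big(Y_{B\setminus A}\le y_{B\setminus A}\mid Y_{(B)}=y_{(B)}\big)=0 .$$
Consequently, each $Q_B$, $B\in\mathcal B$, is determined by the distribution of $Y$. ■

As the $Q_B$ must be non-negative, this yields testable inequalities. For two variables they take a simple form.

**Corollary 4.4** Let $n=2$. Suppose A.1 holds and a continuous response structure on all blocks satisfies $U_1\perp Y_2$ and $U_2\perp Y_1$. Suppose that almost surely $r^1(r^2(w,U_2),U_1)-w$ has the sign of $Y_1-w$ for all $w$. Let $C$ be the copula of $Y$, and put $v_j=P(Y_j\le y_j)$. Then
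$$Q_{\{1,2\}}(y)=\Big(v_1\frac{\partial C}{\partial v_1}+v_2\frac{\partial C}{\partial v_2}-C\Big)(v_1,v_2),$$
and $C(tv_1,tv_2)\le t\,C(v_1,v_2)$ for $0<t\le1$. ■

This inequality can fail. Consider the equal mixture of normal distributions with identity covariance and means $\pm(m,m)$, and take $y=(m/2,m/2)$. As $m\to\infty$, both partial derivatives of $C$ at the corresponding point tend to zero, while $C$ tends to $1/2$. For well separated clusters, then, conditional exogeneity can hold in both directions, but not with continuous reaction curves that cross only once in the manner specified.

## 5 Conditional Exogeneity and the Simplifying Assumption

A simplified vine copula requires constancy of selected bivariate conditional copulas; Nagler (2025) gives a survey. Theorem 3.3, applied to all blocks, requires constancy for every conditioning set. It is well known that $C^B$ is constant exactly when the vector of conditional ranks is independent of $Y_{(B)}$ (e.g., Derumigny and Fermanian, 2017). The sufficiency half of Theorem 3.3 combines this fact with the quantile representation familiar from Matzkin (2003). The new content is necessity, where the unobservables need not be ranks and ranks need not be preserved.

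Known results on copulas now have causal consequences. Nonsingular Gaussian and Student $t$ distributions satisfy Theorem 3.3(ii), since conditioning values affect only location and scale. Stöber, Joe, and Czado (2013, theorem 3.1) show that among Archimedean copulas with twice continuously differentiable generators, in three or more dimensions, only the Clayton family is simplified. For example, a distribution satisfying A.1 whose copula is a dependent trivariate Frank copula has no smooth structure with conditional exogeneity for every block. Tests of the simplifying assumption, such as that of Kurz and Spanhel (2022), become tests of the joint hypothesis of smoothness and conditional exogeneity.

Lauritzen and Richardson (2002) give another account of causal regressions under feedback. They interpret an undirected component of a chain graph as the stationary distribution of a Gibbs sampler. Fixing variables within that component then has the same effect as conditioning on them, with no restriction on copulas. Their account concerns distributions, with fresh noise drawn at every update. Theorem 3.3 determines when those same interventional distributions can arise from agents with fixed, conditionally exogenous unobservables and smooth responses.

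## 6 Summary and Conclusion

For smooth response structures and densities satisfying A.1, conditional exogeneity can hold in every partition if and only if all conditional copulas are constant. When it holds, univariate quantile regressions identify average marginal effects conditional on all responses, and these averages obey the comparative statics of a single agent. In the three-variable setting of Section 4.1, a changing rank correlation puts a lower bound on the discrepancy scores.

Several questions remain. We have not determined whether continuity alone suffices for Theorem 3.2(ii), or whether every density can be generated when responses are merely measurable. The inequalities of Section 4.3 are necessary, and we do not claim that they are sufficient. Finally, our characterization concerns conditional exogeneity. It would be of interest to know whether its consequence, structural identification in every partition, is restrictive on its own.

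## 7 Mathematical Appendix

**Proof of Proposition 3.1** By Definition 2.1(a) and $U_B\perp Y_{(B)}$, the distribution of $(R^B(z),U_B)$ is a version of the conditional distribution of $(Y_B,U_B)$ given $Y_{(B)}=z$. Since $f_{(B)}>0$ and $U_A$ is a function of $U_B$, the following hold for Lebesgue almost every $z$. First, $R^B(z)$ has density $f^B(\cdot\mid z)$. Second, the identity in (ii) holds almost surely at $z$, by Definition 2.1(a) for $A$. Third, if $U_A\perp(Y_{B\setminus A},Y_{(B)})$, then $U_A\perp R^B_{B\setminus A}(z)$.

It remains to pass to every $z$. For (i), the distribution of $R^B(z)$ is weakly continuous in $z$, and $f^B(\cdot\mid z)$ is continuous in $L_1$ by Scheffé's lemma. For (ii), the identity holds almost surely on a countable dense set of $z$, and both sides are continuous. For (iii), take $a$ bounded and measurable and $b$ bounded and continuous. The covariance of $a(U_A)$ and $b(R^B_{B\setminus A}(z))$ is continuous in $z$ and zero almost everywhere, hence everywhere. ■

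The next lemma is a weak form of the one-dimensional continuity equation, the principle underlying the results of Hoderlein and Mammen (2007) and Kasy (2022).

**Lemma 7.1** Let $\{V(t),t\in\mathbb R\}$ have locally Lipschitz paths in $(0,1)$, with $V(t)$ uniform for every $t$. Let $O\subseteq(0,1)\times\mathbb R$ be open, and suppose
$$E\int1[(V(t),t)\in O]\,|V'(t)|\,dt<\infty.$$
Then $E\int\varphi(V(t),t)V'(t)\,dt=0$ for every continuous $\varphi$ with compact support in $O$. ■

**Proof** Suppose first that $\varphi$ is continuously differentiable, and put $H(v,t)=\int_0^v\varphi(w,t)\,dw$. Both $H$ and $\partial_tH$ are bounded and vanish for large $|t|$. Integrating the derivative of $t\mapsto H(V(t),t)$ gives
$$0=\int\varphi(V(t),t)V'(t)\,dt+\int\partial_tH(V(t),t)\,dt .$$
By uniformity, the second term has expectation $\int_0^1\int\partial_tH(v,t)\,dt\,dv=0$. A general $\varphi$ is a uniform limit of continuously differentiable functions with compact support in $O$, and the integrability condition permits passage to the limit. ■

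**Proof of Theorem 3.2** We drop the superscript $B$. Fix $k\notin B$, and write $z=(t,\zeta)$ with $t=z_k$; $\zeta$ is absent if $k$ is the only index outside $B$. By smoothness and conditional exogeneity for $B$, for every integer $L$,
$$\int_{|z|\le L}f_{(B)}(z)\,E\big(|\partial_tR(z)|\;1[|R(z)|\le L]\big)\,dz<\infty .$$
The density $f_{(B)}$ is bounded away from zero on compact sets. By Fubini's theorem, for almost every $\zeta$ and all $L$,
$$E\int_{-L}^L|\partial_tR(t,\zeta)|\;1[|R(t,\zeta)|\le L]\,dt<\infty.\tag{2}$$

Fix such a $\zeta$ and suppress it. Put $V_j(t)=F_j(R_j(t)\mid t)$ and $V=(V_j)_{j\in B}$. These paths are locally Lipschitz. Differentiating $R_j(t)=q_j(V_j(t)\mid t)$ gives, for almost every $t$,
$$R_j'(t)-\partial_tq_j(V_j(t)\mid t)=V_j'(t)\,/\,f_j(R_j(t)\mid t).\tag{3}$$
The map $(y_B,t)\mapsto((F_j(y_j\mid t))_{j\in B},t)$ is a homeomorphism onto $(0,1)^B\times\mathbb R$, and $f_j$ and $\partial_tq_j$ are continuous. Hence (2) and (3) imply that for every compact $K\subset(0,1)^B\times\mathbb R$,
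$$E\int1[(V(t),t)\in K]\,|V'(t)|\,dt<\infty.\tag{4}$$

We claim that for each $j\in B$ and each continuous $\psi$ with compact support in $(0,1)^B\times\mathbb R$,
$$E\int\psi(V(t),t)\,V_j'(t)\,dt=0.\tag{5}$$
If $B=\{j\}$, this follows from Proposition 3.1(i), (4), and Lemma 7.1. Otherwise put $A=B\setminus\{j\}$. Expressing Proposition 3.1(ii) in ranks gives, almost surely for all $t$,
$$V_A(t)=h(V_j(t),t,U_A),\tag{6}$$
where
$$h_i(v,t,u)\equiv F_i\big(r^A_i((z,q_j(v\mid z)),u)\mid z\big),\qquad i\in A.$$
The function $h$ is continuous in $(v,t)$.

Choose an open set $O'$ containing $\operatorname{supp}\psi$ and having compact closure $K$ in $(0,1)^B\times\mathbb R$. Take a regular conditional distribution of $U_B$ given $U_A=u$. For almost every $u$, three statements hold under this distribution. Identity (6) holds with $U_A=u$. The expectation in (4) is finite. Finally, by Proposition 3.1(i) and (iii), $V_j(t)$ is uniform for all rational $t$, and so by continuity for all $t$.

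For such a $u$, define
$$\varphi(v,t)=\psi(h(v,t,u),v,t),\qquad O=\{(v,t):(h(v,t,u),v,t)\in O'\}.$$
The set $O$ is open. The set of $(v,t)$ with $(h(v,t,u),v,t)\in\operatorname{supp}\psi$ is a closed subset of the compact projection of $\operatorname{supp}\psi$, and it lies in $O$. Thus $\varphi$ is continuous with compact support in $O$. By Lemma 7.1, the integral in (5) has conditional expectation zero. It is integrable by (4), so (5) follows.

(i) Let $g$ be continuous with compact support in $\mathbb R^n$. By conditional exogeneity and (3),
$$E\Big(g(Y)\Big[\frac{\partial r_j}{\partial z_k}(Y_{(B)},U_B)-\xi_{jk}(Y)\Big]\Big)=\int E\int\frac{g(R(z),z)\,f_{(B)}(z)}{f_j(R_j(z)\mid z)}\,V_j'(t)\,dt\,d\zeta .$$
For each $\zeta$, the ratio is a continuous, compactly supported function of $(V(t),t)$. By (5) the right side is zero. As $g$ is arbitrary, (i) follows.

(ii) Let $a$ and $b$ be continuously differentiable, with compact supports in $\mathbb R$ and $(0,1)^B$ respectively. Along each path,
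$$0=\int a'(t)\,b(V(t))\,dt+\sum_{j\in B}\int a(t)\,\partial_jb(V(t))\,V_j'(t)\,dt.$$
Each term of the sum has mean zero by (5). Thus $\int a'(t)\,E\,b(V(t))\,dt=0$ for all such $a$, and the continuous function $t\mapsto E\,b(V(t))$ is constant.

By Proposition 3.1(i), $E\,b(V(t))=\int b\,dC^B(\cdot\mid t,\zeta)$. This is continuous in $(t,\zeta)$, so it is constant in $t$ for every $\zeta$. As $k\notin B$ and $b$ are arbitrary, $C^B$ is constant. ■

**Proof of Theorem 3.3** That (i) implies (ii) follows from Theorem 3.2(ii), the case $B=N$ being trivial.

Suppose (ii) holds, and define the structure by (1). Definition 2.1(a) is immediate. The conditional distribution of $U_B$ given $Y_{(B)}=z$ is $C^B$, so $U_B\perp Y_{(B)}$. Each $r^B(\cdot,u)$ is continuously differentiable, and its derivatives at $(Y_{(B)},U_B)$ are the $\xi^B_{jk}(Y)$. As these functions are continuous, the structure is smooth.

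It remains to verify Definition 2.1(b). Let $A\subsetneq B$ and $j\in A$, and for $i\in B$ put $u_i=F^B_i(y_i\mid z)$. For non-empty $S\subseteq B$, the $S$-marginal of $C^B(\cdot\mid z)$ has a density $c_S(u_S)$, equal to the conditional density of $Y_S$ at $y_S$ divided by $\prod_{i\in S}f^B_i(y_i\mid z)$. By A.1 this density is continuous and positive. By (ii), it therefore does not depend on $z$ at any point $u_S$. Changing variables gives, for all $y=(y_B,z)$,
$$F^A_j(y_j\mid y_{B\setminus A},z)=\frac{\int_0^{u_j}c_{\{j\}\cup(B\setminus A)}(w,u_{B\setminus A})\,dw}{c_{B\setminus A}(u_{B\setminus A})}\equiv G^{A,B}_j(u).\tag{7}$$
The function $G^{A,B}_j$ does not involve $z$. Hence $U_A=(G^{A,B}_j(U_B))_{j\in A}$. ■

**Proof of Corollary 3.4** The first statement is Theorem 3.2(i). The second is trivial if $B=\{j\}$. Otherwise (7) holds by Theorem 3.3, and with $A=\{j\}$ it gives, for all $u$ and $z$,
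$$q^B_j(u_j\mid z)=q^{\{j\}}_j\Big(G^{\{j\},B}_j(u)\,\Big|\,\big(q^B_i(u_i\mid z)\big)_{i\in B\setminus\{j\}},\,z\Big).$$
Differentiate with respect to $z_k$, holding $u$ fixed, and evaluate at $z=y_{(B)}$ and $u_i=F^B_i(y_i\mid z)$. ■

**Proof of Theorem 4.1** By Proposition 3.1(i), $\rho(z)=12\,E[(V_1(z)-\frac12)(V_2(z)-\frac12)]$. By B.1(a) we may differentiate under the expectation. At $z_0$,
$$\rho'/12=E[(V_1-\tfrac12)V_2']+E[(V_2-\tfrac12)V_1'].\tag{8}$$
As in (6), Proposition 3.1(ii) gives $V_1(z_0)=h(V_2(z_0),U_1)$, where $h$ takes values in $(0,1)$ and is continuous in its first argument. Put
$$H(v,u)=\int_{1/2}^v\big(h(w,u)-\tfrac12\big)\,dw,$$
so that $|\partial_vH|\le\frac12$ and $|H(v,u)|\le\frac12|v-\frac12|$.

By conditional exogeneity for $B$, for almost every $z$ the pair $(V_2(z),U_1)$ has density $\gamma_1(u\mid v,z)$. For these $z$,
$$E\,H(V_2(z),U_1)=\int_0^1\!\!\int H(v,u)\,\gamma_1(u\mid v,z)\,d\nu_1\,dv .$$
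By B.1 both sides are differentiable near $z_0$, so the equality holds throughout a neighborhood. Differentiating at $z_0$ and applying the Cauchy-Schwarz inequality,
$$\big|E[(V_1-\tfrac12)V_2']\big|=\Big|\int_0^1\!\!\int Hs_1\gamma_1\,d\nu_1\,dv\Big|\le\sigma_1(z_0)\Big(\int_0^1\tfrac14(v-\tfrac12)^2dv\Big)^{1/2}=\frac{\sigma_1(z_0)}{\sqrt{48}}.$$
The second term of (8) is likewise at most $\sigma_2(z_0)/\sqrt{48}$ in absolute value. The result follows, as $12/\sqrt{48}=\sqrt3$. ■

**Proof of Proposition 4.2** (i) Let $p$ be the distribution. For each point $y$, let $\eta_y$ be exponential with rate $p(y)$, independently across $y$. Let $Y$ minimize $\eta_y$, so that $Y$ has distribution $p$.

A *$B$-fiber* is a set $\{y:y_{(B)}=z\}$. Let $W_B$ record the ordering of the $\eta_y$ within each $B$-fiber, and let $r^B(z,W_B)$ be the $B$-component of the minimizer in the fiber $z$. Take $U_B=W_B$. For $A\subseteq B$, each $A$-fiber lies in a $B$-fiber, so $W_A$ is a function of $W_B$. A minimizer over a set also minimizes over any subset containing it. This gives Definition 2.1(a) and compatibility.

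By the lack of memory property, the minimum of independent exponential variables is independent of their ordering. Distinct fibers are independent, so $W_B$ is independent of the vector of $B$-fiber minima. That vector determines $Y_{(B)}$. Hence $W_B\perp Y_{(B)}$.

(ii) Let $T=(T_1,T_2,T_3)$ have independent components, uniform on $(0,1)$. Define
$$I_j(y_j)=\operatorname{sign}(y_j)\,1[\,|2\Phi(y_j)-1|>T_j\,].$$
This divides the line into three intervals, with normal probabilities $\pi_j(0)=T_j$ and $\pi_j(\pm1)=(1-T_j)/2$. Given $T$, use part (i) to generate labels $J\in\{-1,0,1\}^3$ and orderings $W_B$ from the strictly positive distribution
$$p(\iota)=(1+\theta\iota_1\iota_2\iota_3)\prod_j\pi_j(\iota_j).$$
Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be further independent uniform variables. Let $Y_j$ be the $\varepsilon_j$-quantile of the standard normal distribution restricted to the interval labeled $J_j$.

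Given $T$, the density of $Y$ is $(1+\theta\prod_jI_j(y_j))\prod_j\phi(y_j)$. Since $E\,I_j(y_j)=2\Phi(y_j)-1$, the unconditional density is $f$. Since $\int I_j\phi=0$, any two components of $Y$ are independent standard normal given $T$. Hence $T\perp Y_{(B)}$ for every block $B$.

Take $U_B=(T,W_B,\varepsilon_B)$. To compute $r^B(z,U_B)$, find the labels $I_k(z_k)$, $k\notin B$; use $W_B$ to select the labels in $B$; and take the corresponding $\varepsilon_j$-quantiles. Definition 2.1 and compatibility follow from part (i).

Given $T$, part (i) shows that $(W_B,\varepsilon_B)$ is independent of $(J_{(B)},\varepsilon_{(B)})$, and therefore of $Y_{(B)}$. Together with $T\perp Y_{(B)}$, this gives $U_B\perp Y_{(B)}$. ■

**Proof of Theorem 4.3** Put $z=y_{(B)}$, and for $j\in B$ let
$$a_j=1[r^j(y_{(j)},U_j)\le y_j],\qquad b_j=1[R^B_j(z)\le y_j].$$
By Proposition 3.1(i), $R^B(z)\ne y_B$ almost surely. Assumption B.2 then gives $a_j=b_j$ for some $j\in B$. Thus, almost surely,
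$$0=\prod_{j\in B}(a_j-b_j)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\prod_{j\in A}a_j\prod_{j\in B\setminus A}b_j .$$
The first product in each term is a function of $U_A$, and the second is a function of $R^B_{B\setminus A}(z)$. They are independent by Proposition 3.1(iii), or trivially if $A=\emptyset$ or $A=B$. Taking expectations and using Proposition 3.1(i) gives the identity. The coefficient of $Q_B$ is one, so induction on $|B|$ gives the last statement. ■

**Proof of Corollary 4.4** Assumption B.2 is trivial for singletons. To verify it for $B=\{1,2\}$, fix the unobservables and translate so that $Y=0$. Then $r^1(0)=r^2(0)=0$. Suppose that $y\ne0$,
$$(y_1-r^1(y_2))\,y_1\le0,\qquad\text{and}\qquad(y_2-r^2(y_1))\,y_2\le0 .$$
If $y_1=0$, the second inequality gives $y_2=0$, and conversely. So both are non-zero. The crossing condition is invariant under reflection of either axis, so we may assume that both are positive.

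Then $r^2(y_1)\ge y_2>r^2(0)$, and by continuity $r^2(w)=y_2$ for some $w\in(0,y_1]$. Hence $r^1(r^2(w))=r^1(y_2)\ge y_1\ge w$, contrary to the crossing condition. Thus B.2 holds.

By A.1, $C$ is continuously differentiable on $(0,1)^2$. By Proposition 3.1(i), $Q_{\{1\}}(y)=P(Y_1\le y_1\mid Y_2=y_2)=\partial C/\partial v_2$, and similarly $Q_{\{2\}}=\partial C/\partial v_1$. Theorem 4.3 gives
$$Q_{\{1,2\}}=v_2Q_{\{1\}}+v_1Q_{\{2\}}-C,$$
which is the stated formula. The derivative of $t\mapsto C(tv_1,tv_2)/t$ is $t^{-2}$ times this non-negative expression, evaluated at $(tv_1,tv_2)$. The inequality follows. ■
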